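\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,latexsym,theorem,enumerate}
\usepackage[english]{babel}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\supp}{\operatorname{supp}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\proofend}{\hfill\mbox{$\Box$}}
\numberwithin{equation}{section}

\theoremstyle{change} \theorembodyfont{\em}
\newtheorem{Lem}{Lemma.}[section]
\newtheorem{Thm}[Lem]{Theorem.}
\newtheorem{Pro}[Lem]{Proposition.}
\newtheorem{Cor}[Lem]{Corollary.}
\theorembodyfont{\rm}
\newtheorem{Def}[Lem]{Definition.}
\newtheorem{Rem}[Lem]{Remark.}
\newenvironment{proof}{\noindent{\bf Proof.}}{\proofend}

\begin{document}

\begin{center}
{\bfseries\Large Exponential lower bounds for the finite-sample\\[1mm]
characterisation of generalized $\psi$-estimators}
\end{center}
\begin{center}
Claude\\
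Autonomous unpublished manuscript
\end{center}

{\renewcommand{\thefootnote}{}
\footnote{\textit{2020 Mathematics Subject Classifications\/}: 62A01, 62F10, 26E60, 11H06}
\footnote{\textit{Key words and phrases\/}: generalized $\psi$-estimator, $Z$-estimator,
internality, finite sample space, lower bound, geometry of numbers.}}

\begin{abstract}
Barczy and P\'ales characterised generalized $\psi$-estimators of a real parameter, under a
range condition, by symmetry, internality and asymptotic idempotency. We ask up to which
sample size $N$ a symmetric estimator on an $m$-point sample space has to be internal in order
to coincide with a generalized $\psi$-estimator on all samples of size at most $n$. The least
such $N$ equals $n$ if $m=2$, and has order $n^2$ if $m=3$. For every fixed $m\geq4$ and all
$n\geq2$, it lies between $\exp(cn^m)$ and $\exp(Cn^m\log n)$, where $c,C>0$ depend only on
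$m$. The examples behind this lower bound are $Z$-estimators, with a continuous $\psi$, up to
exponentially large sample sizes. For $n=2$, the value $N=4$ suffices on every finite sample
space, while for $n=3$ the least $N$ grows at least exponentially in $m$.
\end{abstract}

\section{Introduction}\label{Sec_intro}

A $\psi$-estimator, or $Z$-estimator, solves an equation $\sum_i\psi(x_i,t)=0$ in the
parameter $t$, see Huber \cite{Hub}. Barczy and P\'ales \cite{BPex} replaced the zero of this
sum by its point of sign change, and called the result a generalized $\psi$-estimator. In
\cite{BPax}, using a separation theorem of P\'ales \cite{Pal} for Abelian semigroups, they
characterised these estimators by three axioms. The central one is internality: the estimate
from a pooled sample lies between the estimates from its two parts.

Their axioms concern samples of all sizes. Suppose, however, that we only want to represent an
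estimator on samples of size at most $n$. One would hope that it is enough to have
internality on moderately larger samples. We show that this hope is justified if the
observations take two or three values, and that it fails by an exponential margin as soon as
they take four.

We write $\NN$, $\ZZ_+$ and $\RR_+$ for the positive integers, the non-negative integers and
the non-negative reals. Inequalities between vectors are meant coordinatewise. Let $X$ be a
nonempty set and $\Theta$ a nondegenerate open interval. All our estimators are symmetric, so
we record a sample by its multiplicities. Thus a \emph{sample} is a nonzero, finitely supported
vector $s\in\ZZ_+^X$, its \emph{size} is $|s|:=\sum_xs(x)$, and pooling is addition. The
sample consisting of the single observation $x$ is denoted by $e_x$. Let $S$ be the set of all
samples, and $S_N$ the set of those of size at most $N$. For $\psi:X\times\Theta\to\RR$, put
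$\psi_s(t):=\sum_xs(x)\psi(x,t)$.

\begin{Def}[Barczy and P\'ales \cite{BPex,BPax}]
A function $\psi:X\times\Theta\to\RR$ has the property $[T_k]$ if every sample $s$ of size $k$
admits a point $\vartheta_\psi(s)\in\Theta$ such that
\[
 \psi_s(t)>0\quad\text{for } t<\vartheta_\psi(s),\qquad\qquad
 \psi_s(t)<0\quad\text{for } t>\vartheta_\psi(s).
\]
It has the property $[Z_k]$ if, in addition, $\psi_s(\vartheta_\psi(s))=0$ for these samples,
and the property $[C]$ if it is continuous in $t$. The class of functions having $[T_k]$ for
every $k\in\NN$ is denoted by $\Psi[T](X,\Theta)$. For $\psi$ in this class,
$\vartheta_\psi:S\to\Theta$ is called a \emph{generalized $\psi$-estimator}.
\end{Def}

\begin{Def}
A map $M$ from $S$, or from $S_N$, to $\Theta$ is \emph{internal} if
\[
 \min(M(r),M(s))\leq M(r+s)\leq\max(M(r),M(s))
\]
whenever $r$, $s$ and $r+s$ belong to its domain. It is \emph{strictly internal} if, moreover,
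both inequalities are strict when $M(r)\neq M(s)$. A map $M:S\to\Theta$ is
\emph{asymptotically idempotent} if $M(ks+e_x)\to M(s)$ as $k\to\infty$, for all $s\in S$ and
$x\in X$.
\end{Def}

Since $\psi_{r+s}=\psi_r+\psi_s$, the properties $[T_1],\dots,[T_N]$ make $\vartheta_\psi$
internal on $S_N$, and $[Z_1],\dots,[Z_N]$ make it strictly internal there (cf.\
\cite[Theorem 2.1]{BPba}). In our notation, the characterisation reads as follows.

\begin{Thm}[Barczy and P\'ales {\cite[Theorem 2.6]{BPax}}]\label{Thm_BP}
Let $M:S\to\Theta$ satisfy the range condition $\inf_xM(e_x)=\inf\Theta$,
$\sup_xM(e_x)=\sup\Theta$. Then $M$ is a generalized $\psi$-estimator if and only if it is
internal and asymptotically idempotent.
\end{Thm}

The following quantity measures how far this theorem can be truncated. No range condition is
imposed in it.

\begin{Def}\label{Def_H}
Let $X$ have $m\geq2$ elements, and let $n\in\NN$. We denote by $H(m,n)$ the least integer
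$N\geq n$ such that, for every internal map $M:S_N\to\Theta$, there is a
$\psi\in\Psi[T](X,\Theta)$ with $\vartheta_\psi=M$ on $S_n$.
\end{Def}

Any two open intervals are order isomorphic, so we take $\Theta=\RR$ from now on. If $N$ has the
property in Definition \ref{Def_H}, then so has every larger integer. Further, $H$ is
nondecreasing in $n$, and also in $m$, since one may duplicate a point of $X$. We prove that
$H$ is finite and that
\begin{gather*}
 H(2,n)=n,\qquad\qquad n^2/20\leq H(3,n)\leq4n^2,\\
 \exp(c_mn^m)\leq H(m,n)\leq\exp(C_mn^m\log n)\qquad(m\geq4,\ n\geq2),\\
 H(m,2)\leq4,\qquad\qquad H(m,3)\geq e^{(m-7)/16},
\end{gather*}
where $c_m,C_m>0$. The main result is the lower bound in the second line. For fixed $m$, the set
$S_n$ has order $n^m$ elements, so this bound is exponential in the number of values to be
represented.

The closest earlier results known to us concern additive representations of finite structures,
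a subject going back to Kraft, Pratt and Seidenberg \cite{KPS} and Scott \cite{Sco}. Sertel and
Slinko \cite{SS} studied consistent linear orders on the multisets of a given cardinality. They
showed that these orders come from a utility function on three points, but not always on four,
and they related representability to extendability to larger multisets. Gvozdeva and Slinko
\cite{GS} bounded the length of a certificate that a simple game is not weighted. In these
problems a single linear functional is sought. The corresponding part of our problem, which is
to find $\psi(\cdot,t)$ for one fixed $t$, only needs samples of size $(m+1)n$. The exponential
growth arises when the functionals belonging to different values of $t$ have to be fitted
together. The necessary condition for such a fit that we use, the monotonicity of the ratios
$-\psi(x,t)/\psi(y,t)$, is due to Barczy and P\'ales \cite{BPex}; see also their monotone
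representation theorem in \cite{BPmo}. We know of no earlier bounds for $H(m,n)$.

Section \ref{Sec_upper} contains the general upper bound. It also shows that asymptotic
idempotency adds no restriction on the values of an internal estimator at finitely many
samples. Section \ref{Sec_lower} contains the exponential lower bound. Section \ref{Sec_small}
deals with $m\leq3$ and with $n\leq3$.

\section{Representation theorem for finitely many samples}\label{Sec_upper}

Unless stated otherwise, $X$ has $m$ elements in this section. We begin with a quantitative
theorem of the alternative. Estimates of this kind are standard, see, e.g.,
\cite[Theorem 4]{GS}.

\begin{Lem}\label{Lem_alt}
Let $U$ and $V$ be finite families of nonzero vectors in $\ZZ^D$ of Euclidean norm at most $n$.
Suppose that no $F\in\RR^D$ satisfies $F\cdot u>0$ for all $u\in U$ and $F\cdot v\geq0$ for all
$v\in V$. Then some linear combination of at most $D+1$ of these vectors, at least one of them
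from $U$, vanishes, its coefficients being positive integers not exceeding $n^D$.
\end{Lem}

\begin{proof}
Motzkin's transposition theorem \cite[Chapter 7]{Sch} gives a linear dependence with
non-negative coefficients that involves a vector of $U$. It is a sum of non-negative
dependences of minimal support, and one of these involves a vector of $U$. That one has at most
$D+1$ terms. By Cramer's rule, its coefficients can be chosen as absolute values of minors of
order at most $D$, and Hadamard's inequality bounds these by $n^D$.
\end{proof}

\medskip
Let $M:S_N\to\RR$ be internal and let $t\in\RR$. Both $\{M\leq t\}$ and $\{M>t\}$ are closed
under those sums that remain in $S_N$. Hence, for $s,b\in S_N$ with $b\leq s$,
\begin{equation}\label{cancel}
 M(s)\leq t<M(b)\qquad\Longrightarrow\qquad s-b\neq0\ \text{ and }\ M(s-b)\leq t.
\end{equation}
We say that $F\in\RR^X$ \emph{separates $S_n$ at level $t$} if, for $s\in S_n$, we have
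$F\cdot s<0$ when $M(s)\leq t$, and $F\cdot s>0$ when $M(s)>t$. The next proof is a
rearrangement argument in the spirit of the Steinitz lemma \cite{Ste}.

\begin{Pro}\label{Pro_level}
If $M:S_{(m+1)n}\to\RR$ is internal, then, for every $t\in\RR$, some $F_t\in\RR^X$ separates
$S_n$ at level $t$. Consequently, $\psi(x,t):=F_t(x)$ has the properties $[T_1],\dots,[T_n]$,
and $\vartheta_\psi=M$ on $S_n$.
\end{Pro}

\begin{proof}
Suppose that there is no such vector for some $t$. Lemma \ref{Lem_alt} yields an identity
$\sum_i\alpha_ia_i=\sum_j\beta_jb_j$ with at most $m+1$ terms altogether, where
$\alpha_i,\beta_j\in\NN$, $a_i,b_j\in S_n$ and $M(a_i)\leq t<M(b_j)$. Both sums are nonempty.

Label the $\alpha_i$ copies of $a_i$ by $k/\alpha_i$, $0\leq k<\alpha_i$, and the $\beta_j$
copies of $b_j$ by $k/\beta_j$, $1\leq k\leq\beta_j$. Start from the zero vector and go through
all copies in nondecreasing order of their labels, adding the $a_i$ and subtracting the $b_j$.
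When the current label is $\lambda$, between $\lambda\alpha_i$ and $\lambda\alpha_i+1$ copies of
$a_i$ have been added, and between $\lambda\beta_j-1$ and $\lambda\beta_j$ copies of $b_j$ have
been subtracted. By the identity, the current vector is a combination of the $a_i$ and the $b_j$
with coefficients in $[0,1]$. It therefore belongs to $S_{(m+1)n}\cup\{0\}$.

The first operation is an addition. By internality and \eqref{cancel}, every later vector is a
sample with $M\leq t$. But the last vector is zero, a contradiction.
\end{proof}

\medskip
The function just obtained need not have $[T_k]$ for $k>n$. To get all these properties, the
separating vectors must be nested. From now on, $t_1<\dots<t_L$ are the values of $M$ on $S_n$,
and $t_0:=t_1-1$.

\begin{Lem}\label{Lem_glue}
Suppose that $F_j$ separates $S_n$ at level $t_j$ for $0\leq j\leq L$, and that
\begin{equation}\label{nested}
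 F_{j-1}\cdot p\leq0\quad\Longrightarrow\quad F_j\cdot p\leq0,
 \qquad p\in\RR_+^X,\ \ 1\leq j\leq L.
\end{equation}
Then $M=\vartheta_\psi$ on $S_n$ for some $\psi\in\Psi[T](X,\RR)$.
\end{Lem}

\begin{proof}
By Farkas' lemma, $F_j\leq\lambda_jF_{j-1}$ for some $\lambda_j\geq0$. If $\lambda_j=0$, then
all coordinates of $F_j$ are negative, since none of them is zero, and a small positive
$\lambda_j$ works as well. After rescaling, we may thus assume that $F_0\geq\dots\geq F_L$. Put
\[
 \psi(x,t):=F_{j(t)}(x)-\varepsilon\arctan t,\qquad j(t):=\#\{i\geq1:t_i\leq t\}.
\]
If $\varepsilon>0$ is small, then, for $s\in S_n$, the function $\psi_s$ is positive on
$(-\infty,M(s))$ and negative on $[M(s),\infty)$. For an arbitrary sample $s$, it is strictly
decreasing, positive before $t_1$ and negative after $t_L$, so it has a point of sign change.
\end{proof}

\begin{Thm}\label{Thm_upper}
Let $m,n\geq2$ and $D:=m\binom{n+m}{m}$. Then $H(m,n)\leq(D+1)n^{D+1}$. In particular,
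$H(m,n)\leq\exp(C_mn^m\log n)$, where $C_m$ depends only on $m$.
\end{Thm}

\begin{proof}
Let $M$ be internal on $S_N$, where $N:=(D+1)n^{D+1}$. By Lemma \ref{Lem_glue}, it suffices to
find $F_0\geq\dots\geq F_L$ such that $F_j$ separates $S_n$ at level $t_j$. This is a system of
homogeneous linear inequalities in $m(L+1)\leq D$ unknowns, with coefficient vectors of norm at
most $n$. Suppose that it has no solution, and take the dependence given by Lemma
\ref{Lem_alt}. Collecting the coefficients of $F_j$, we obtain
\[
 a_j+c_j=b_j+c_{j+1},\qquad 0\leq j\leq L.
\]
Here $a_j$ is a possibly empty sum of samples in $S_n$ with $M\leq t_j$, and $b_j$ is a possibly
empty sum of samples in $S_n$ with $M>t_j$. The vector $c_j\in\ZZ_+^X$ consists of the
multipliers of the inequalities $F_{j-1}\geq F_j$, and $c_0=c_{L+1}=0$. Not all of the $a_j$ and
$b_j$ vanish, and $|a_j+c_j|\leq N$ for every $j$.

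Let $j$ be the first index with $a_j+c_j\neq0$. Then $c_j=0$, so $M(a_j+c_j)\leq t_j$. By
\eqref{cancel}, or trivially if $b_j=0$, the vector $c_{j+1}$ is a sample with
$M(c_{j+1})\leq t_j$. If $j<L$, then internality gives $M(a_{j+1}+c_{j+1})\leq t_{j+1}$, and the
argument can be repeated. We end with $c_{L+1}\neq0$, a contradiction.
\end{proof}

\begin{Cor}\label{Cor_finite}
Let $X$ be any nonempty set. A map $M:S\to\RR$ is internal if and only if, on every finite set
of samples, it coincides with some generalized $\psi$-estimator.
\end{Cor}

\begin{proof}
Sufficiency is clear. For necessity, we may assume that $X$ has at least two points, since
otherwise $M$ is constant. The given samples are supported in a finite set $X_0$ with at least
two points, and Theorem \ref{Thm_upper} gives a suitable $\psi$ on $X_0\times\RR$. Fix
$x_0\in X_0$ and put $\psi(x,\cdot):=\psi(x_0,\cdot)$ for $x\notin X_0$.
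\end{proof}

\section{Lower bound for sample spaces with at least four points}\label{Sec_lower}

In this section, we show that Theorem \ref{Thm_upper} is sharp for every fixed $m\geq4$, apart
from the factor $\log n$ and the constant in the exponent.

\begin{Thm}\label{Thm_lower}
Let $X$ have $m\geq4$ elements. There are $c_m>0$ and $n_0(m)$ such that, for every
$n\geq n_0(m)$, one can find an integer $N\geq\max(n,\exp(c_mn^m))$ and a function
$\psi:X\times\RR\to\RR$ for which the following hold:
\begin{enumerate}[(i)]\itemsep=0pt
\item $\psi$ has the properties $[C]$ and $[Z_1],\dots,[Z_N]$; in particular, $\vartheta_\psi$
is strictly internal on $S_N$,
\item there is no $\varphi\in\Psi[T](X,\RR)$ with $\vartheta_\varphi=\vartheta_\psi$ on $S_n$.
\end{enumerate}
Consequently, after decreasing $c_m$, we have $H(m,n)\geq\exp(c_mn^m)$ for all $n\geq2$.
\end{Thm}

\begin{Rem}
By Corollary \ref{Cor_finite}, part (ii) says that the values of $\vartheta_\psi$ on $S_n$ have
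no internal extension to all samples. In statistical terms, however these values are extended,
there will be two samples whose pooled estimate falls outside the range of their separate
estimates. By part (i), this can be postponed until the pooled size exceeds $\exp(c_mn^m)$.
\proofend
\end{Rem}

Put $d:=m-1$ and $X:=\{0,1,\dots,d\}$. We write a sample as $s=(a,b)$ with $a\in\ZZ_+$,
$b\in\ZZ_+^d$, and set
\[
 \ell_s(z):=a-b\cdot z,\qquad z\in\RR^d.
\]
Our functions $\psi$ will come from polygonal paths in $\RR^d$. Call a step from $w$ to $w'$
\emph{$N$-admissible} if either all coordinates increase strictly, or there is an index $i$
with $w_i'\leq w_i$ such that
\begin{equation}\label{back}
\begin{gathered}
 [w_i',w_i]\ \text{ contains no fraction with denominator at most $N$},\\
 w_r'-w_r>N(w_i-w_i')\quad\text{for all } r\neq i.
\end{gathered}
\end{equation}
The following lemma is valid for every $d\geq2$.

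\begin{Lem}\label{Lem_path}
Let $n\leq N$, and let $w_1,\dots,w_p\in(0,\infty)^d$ be points such that each step from $w_\nu$
to $w_{\nu+1}$ is $N$-admissible. Then there is a function $\psi$ with the properties $[C]$ and
$[Z_1],\dots,[Z_N]$ for which the following holds. If $\varphi\in\Psi[T](X,\RR)$ and
$\vartheta_\varphi=\vartheta_\psi$ on $S_n$, then there are points
$\zeta_1\leq\dots\leq\zeta_p$ in $(0,\infty)^d$ such that
\begin{equation}\label{signs}
 \ell_s(\zeta_\nu)\,\ell_s(w_\nu)>0\qquad\text{whenever $s\in S_n$ and $\ell_s(w_\nu)\neq0$.}
\end{equation}
\end{Lem}

\begin{proof}
Let $z:\RR\to\RR^d$ be the continuous map with $z(\nu)=w_\nu$ that is affine between consecutive
integers and has velocity $(1,\dots,1)$ outside $[1,p]$. Define
\[
 \psi(0,t):=1-\max(t-p,0),\qquad\psi(i,t):=-z_i(t),\quad1\leq i\leq d.
\]
Then $\psi_s(\nu)=\ell_s(w_\nu)$ for $1\leq\nu\leq p$. Let $s=(a,b)\in S_N$. On each of the
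intervals $(-\infty,1]$, $[\nu,\nu+1]$ and $[p,\infty)$, the function $\psi_s$ is affine, and it
is either strictly decreasing or free of zeros. This is clear except on a step of the type
\eqref{back}. On such a step, the second line of \eqref{back} shows that $\psi_s$ decreases
strictly if $b_r\geq1$ for some $r\neq i$. Otherwise $\psi_s=a-b_iz_i$, and the first line shows
that it has no zero. Thus $\psi_s$ is strictly decreasing near each of its zeros. As it is
positive near $-\infty$ and negative near $\infty$, it has exactly one zero, and this is a point
of sign change.

Now let $\varphi$ be as in the statement. If $s\in S_n$ and $\ell_s(w_\nu)>0$, then
$\vartheta_\varphi(s)=\vartheta_\psi(s)>\nu$, so $\varphi_s(\nu)>0$. Likewise,
$\ell_s(w_\nu)<0$ implies $\varphi_s(\nu)<0$. In particular,
$\varphi(0,\nu)>0>\varphi(i,\nu)$ for $i\geq1$, and the points with coordinates
$\zeta_{\nu,i}:=-\varphi(i,\nu)/\varphi(0,\nu)$ satisfy \eqref{signs}. If we had
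$\zeta_{\nu+1,i}<k/l<\zeta_{\nu,i}$ with $k,l\in\NN$, then the sample $s=ke_0+le_i$ would
satisfy $\varphi_s(\nu)<0<\varphi_s(\nu+1)$, contrary to $[T_{k+l}]$.
\end{proof}

\medskip
The idea of the next proof is the following. Conditions \eqref{signs} can transfer a lower bound
on one coordinate of $\zeta_\nu$ to another coordinate, through an increasing affine map, and
monotonicity then carries the bound to $\zeta_{\nu+1}$. We make room for order $n^m$ such
transfers. The first ones are contractions, and they make the bound exponentially accurate. Then
the path takes an exponentially small step backwards, which no sample in $S_N$ detects and which
the points $\zeta_\nu$ cannot follow. The remaining transfers are expansions, and they magnify
the discrepancy until a sample of size six detects it.

\medskip
\noindent{\bf Proof of Theorem \ref{Thm_lower}.}
Now $d\geq3$. All constants depend only on $m$, and $n$ is assumed to be sufficiently large.

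\smallskip
\textit{Step 1 (model transfers).}
Consider the ten affine maps
\begin{equation}\label{models}
 \tau\mapsto\frac\tau4,\qquad\tau\mapsto\frac{\tau\pm2}4,\qquad
 \tau\mapsto3\tau-c\quad(c\in\ZZ,\ |c|\leq3).
\end{equation}
Let $g^*$ be one of them, and let $(i,j)$ be $(1,2)$ or $(2,1)$. We call $i$ the \emph{input}
and $j$ the \emph{output} coordinate. The equations $\xi_j=g^*(\xi_i)$ and $\xi_r=-\xi_i$,
$3\leq r\leq d$, define a line in $\RR^d$. Since $d\geq3$, its direction vector has coordinates
of both signs. The orthogonal complement of this vector therefore meets the open positive
orthant, and so it has a basis in that orthant. Hence the line is the common zero set of affine
functions $f_1^*,\dots,f_{d-1}^*$ whose gradients have positive coordinates. Their coefficient
matrix with respect to the variables other than $\xi_i$ is invertible, because $\xi_i$
parametrises the line.

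By continuity, there is a $\delta>0$, common to all twenty models, with the following property.
Suppose that the coefficients of the affine functions $f_1,\dots,f_{d-1}$ differ from those of
$f_1^*,\dots,f_{d-1}^*$ by at most $\delta$. Then their gradients have positive coordinates,
the above matrix remains invertible, and their common zero set is a line $\gamma(\tau)$,
$\tau\in\RR$, with
\[
 \gamma_i(\tau)=\tau,\qquad\gamma_j(\tau)=g(\tau),\qquad
 |\gamma_r(\tau)|\leq2\quad(r\geq3,\ |\tau|\leq1),
\]
where the slope and the intercept of $g$ differ from those of $g^*$ by at most $1/100$.

The affine function $\xi_j-g(\xi_i)$ vanishes on this line, so it equals
$\sum_r\kappa_rf_r(\xi)$ for some real $\kappa_r$, not all zero. Define
\[
 W:=\{\xi\in\RR^d:\kappa_rf_r(\xi)>0\text{ for all $r$ with }\kappa_r\neq0\}.
\]
Then
\begin{equation}\label{wedge}
 \xi_j>g(\xi_i)\qquad\text{for all }\xi\in W.
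\end{equation}
By the invertibility of the matrix, $\gamma(\tau)$ lies in the closure of
$W\cap\{\xi_i=\tau\}$ for every $\tau$. We call the pair $(g,W)$ a \emph{transfer of type
$g^*$}.

\smallskip
\textit{Step 2 (transfers defined by samples).}
Let $Q\geq2$ be a large number and let $h:=Q^{-m}$. For $q\in\RR^d$, the lattice
\[
 \Lambda_q:=\big\{\big(b/Q,\;Q^d(b\cdot q-a)\big):a\in\ZZ,\ b\in\ZZ^d\big\}\subset\RR^m
\]
has determinant $1$. Call $q$ \emph{good} if $\Lambda_q$ has no nonzero vector of maximum norm
at most $1/4$. By Minkowski's second theorem \cite[Chapter VIII]{Cas}, the product of the
successive minima, in the maximum norm, of a lattice of determinant $1$ is at most $1$. For a
good $q$, the lattice thus contains $m$ independent vectors of norm at most $4^d$. Hence every
point of $\RR^m$ is within distance $\rho:=m4^d$ of $\Lambda_q$.

Let $q\in[1,4]^d$ be good, and put $\Gamma:=\rho/\delta$. Given one of the functions $f_r^*$,
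choose $s=(a,b)$ such that the corresponding lattice point is within $\rho$ of $\Gamma$ times
the coefficient vector of $f_r^*$. The coefficients of
\begin{equation}\label{fr}
 f_r(\xi):=\frac1\Gamma\Big(\frac bQ\cdot\xi+Q^d(b\cdot q-a)\Big)
 =-\frac{\ell_s(q+h\xi)}{\Gamma Qh}
\end{equation}
are then within $\delta$ of those of $f_r^*$. The coordinates of $b$ are positive and $O(Q)$,
and $b\cdot q-a=O(Q^{-d})$. For large $Q$, it follows that $a>0$, so $s$ is a sample, and that
$|s|\leq C_0Q$ with a constant $C_0$. We now fix $Q:=n/C_0$.

Thus, at every good point $q\in[1,4]^d$, we have a transfer of each of the ten types, for either
choice of the input, whose functions $f_r$ have the form \eqref{fr} with $s\in S_n$.

\smallskip
\textit{Step 3 (a long staircase of good points).}
Let $q$ be uniformly distributed in a translate of $[0,1]^d$. If $q$ is not good, then there is
a nonzero $b\in\ZZ^d$ of maximum norm at most $Q/4$ such that $b\cdot q$ is within $Q^{-d}/4$ of
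an integer. There are at most $(Q/2+1)^d\leq Q^d$ such vectors $b$, and for each of them this
event has probability $Q^{-d}/2$. So $q$ is good with probability at least $1/2$.

Put $R:=\lfloor1/(10h)\rfloor$, $v:=(0,1,1,\dots,1)$ and $v':=(1,0,1,\dots,1)$. Averaging over
$\theta\in[1,2]^d$, we find a $\theta$ for which at least half of the points
\[
 \theta+10h(kv+lv'),\qquad k,l\in\{1,\dots,R\},
\]
are good. All these points lie in $[1,4]^d$. Let $E_1$ be the set of the good ones.

We use a deletion argument familiar from the extremal theory of $0$--$1$ matrices (cf.\
\cite{FH}). For odd $\nu$, obtain $E_{\nu+1}$ from $E_\nu$ by deleting, for each $l$, the point
with the smallest $k$. For even $\nu$, do the same with the roles of $k$ and $l$ exchanged. Each
round deletes at most $R$ points, so $E_\nu\neq\emptyset$ for $\nu\leq R/2$. Put
\[
 K:=\lfloor R/12\rfloor,\qquad p:=5K+1\leq R/2,\qquad N:=\lfloor3^{K/2}\rfloor.
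\]
Both $K$ and $1/h$ have order $n^m$. Therefore $N\geq\max(n,\exp(c_mn^m))$ for a suitable
$c_m>0$.

Going backwards from a point of $E_p$, we get good points $q_1,\dots,q_p$ such that
$q_{\nu+1}-q_\nu$ is a positive integer multiple of $10hv$ for odd $\nu$, and of $10hv'$ for
even $\nu$. At $q_\nu$, we take the output coordinate $j_\nu:=1$ for odd $\nu$ and $j_\nu:=2$
for even $\nu$, and the input coordinate $i_\nu:=3-j_\nu$. Then $j_\nu=i_{\nu+1}$. The points
$q_\nu$ and $q_{\nu+1}$ agree in this coordinate, and every other coordinate increases by at
least $10h$.

\smallskip
\textit{Step 4 (choice of the transfers).}
We choose a transfer $(g_\nu,W_\nu)$ at each $q_\nu$, together with numbers
$\tau_1,\dots,\tau_{p+1}$. We put $\tau_1:=0$ and
\[
 \tau_{\nu+1}:=g_\nu(\tau_\nu)\qquad\text{for all }\nu\neq2K+1.
\]
A transfer of one of the first three types in \eqref{models} has slope in $[1/5,1/3]$. It maps
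$[-1,1]$ into $[-0.27,0.27]$ for the type $\tau/4$, and into $\pm[0.23,0.77]$ for the types
$(\tau\pm2)/4$.

For $\nu\leq K$ and for $K+2\leq\nu\leq2K+1$, take the type $\tau/4$. At $q_{K+1}$, consider two
candidates $g^\pm$ of the types $(\tau\pm2)/4$, and let
\[
 G^\pm:=g_{2K+1}\circ\dots\circ g_{K+2}\circ g^\pm,\qquad
 J^\pm:=q^\circ+hG^\pm([-1,1]),
\]
where $q^\circ$ is the output coordinate of $q_{2K+1}$. The intervals $J^+$ and $J^-$ are
disjoint, and they lie in a common interval of length at most $2h3^{-K}<N^{-2}$. Distinct
fractions with denominators at most $N$ are at least $N^{-2}$ apart. Hence one of $J^+$ and
$J^-$ contains no such fraction. Take the corresponding candidate at $q_{K+1}$, and write $G$
and $J$ for the corresponding map and interval. We have
$g_{2K+1}(\tau_{2K+1})=G(\tau_{K+1})$ with $|\tau_{K+1}|\leq0.27$, but we define
\[
 \tau_{2K+2}:=G(-1).
\]

Finally, for the $3K$ indices $2K+2\leq\nu\leq p$, take the type $3\tau-c$, where $c$ is an
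integer nearest to $3\tau_\nu$. Such a transfer has slope in $[2,4]$. Inductively,
$|\tau_\nu|<1$ gives $|c|\leq3$ and $|\tau_{\nu+1}|\leq0.52$. Altogether, $|\tau_\nu|<1$ and
$|g_\nu(\tau_\nu)|<1$ for every $\nu$.

\smallskip
\textit{Step 5 (the path).}
Let $\varepsilon>0$ be sufficiently small, and put $\varepsilon_\nu:=5^\nu\varepsilon$. All
slopes are positive and at most $4$. So, by the end of Step 1, we can choose $\xi^\nu\in W_\nu$
of maximum norm at most $3$ such that
\[
 \xi^\nu_{i_\nu}=\tau_\nu+\varepsilon_\nu,\qquad
 g_\nu(\tau_\nu)<\xi^\nu_{j_\nu}<g_\nu(\tau_\nu)+\varepsilon_{\nu+1}.
\]
Put $w_\nu:=q_\nu+h\xi^\nu\in(0,5)^d$. In the step from $w_\nu$ to $w_{\nu+1}$, every coordinate
other than $j_\nu$ increases by at least $10h-6h=4h$. If $\nu\neq2K+1$, then the coordinate
$j_\nu$ increases strictly as well.

If $\nu=2K+1$, then this coordinate decreases from slightly above $q^\circ+hG(\tau_{K+1})$ to
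slightly above $q^\circ+hG(-1)$. For small $\varepsilon$, both values lie in $J$. The length of
$J$ is at most $2h3^{-K}$, and $2h3^{-K}N\leq2h<4h$, so \eqref{back} holds. All steps are
therefore $N$-admissible, and Lemma \ref{Lem_path} provides a function $\psi$ satisfying (i).

\smallskip
\textit{Step 6 (non-representability).}
Suppose that (ii) fails, and let $\zeta_1\leq\dots\leq\zeta_p$ be given by Lemma \ref{Lem_path}.
By \eqref{signs} and \eqref{fr}, we have $(\zeta_\nu-q_\nu)/h\in W_\nu$. Denote the input
coordinate of this point by $\sigma_\nu$, and the output coordinate of the last point by
$\sigma_{p+1}$. Since $\zeta_\nu\leq\zeta_{\nu+1}$, and since $q_\nu$ and $q_{\nu+1}$ agree in
the coordinate $j_\nu=i_{\nu+1}$, inequality \eqref{wedge} yields
\[
 \sigma_{\nu+1}>g_\nu(\sigma_\nu),\qquad1\leq\nu\leq p.
\]
The coordinates of $\zeta_1$ are positive, so $\sigma_1>-4/h$. The first $K$ maps have slopes at
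most $1/3$ and intercepts at least $-1/100$. Hence
\[
 \sigma_{K+1}>-\frac4h\,3^{-K}-\frac3{200}>-\frac12.
\]
The next $K+1$ maps have slopes at least $1/5$, whence
\[
 \sigma_{2K+2}-\tau_{2K+2}>G(-1/2)-G(-1)\geq\tfrac12\,5^{-K-1}.
\]
Each of the last $3K$ maps at least doubles this difference. Therefore
\[
 \sigma_{p+1}-\tau_{p+1}>\tfrac1{10}(8/5)^K.
\]
On the other hand, \eqref{signs} for the sample $5e_0+e_{j_p}$ shows that the output coordinate
of $\zeta_p$ is less than $5$. Thus $\sigma_{p+1}-\tau_{p+1}<4/h+1=O(K)$. For large $n$, the two
estimates contradict each other, which proves (ii).

It follows that $H(m,n)>N$ for $n\geq n_0(m)$. The finitely many smaller values of $n$ are
covered by $H(m,n)\geq n\geq2$, after decreasing $c_m$.
\proofend

\begin{Rem}
(1). The proof only uses on which sides of the integers $1,\dots,p$ the values
$\vartheta_\psi(s)$, $s\in S_n$, lie. So these values are at a positive distance from the values
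of all generalized $\psi$-estimators, in the maximum norm on $S_n$. By rescaling the parameter,
this distance can be made as large as we wish.

(2). The other conditions of Theorem \ref{Thm_BP} can be added to the example. Adjoin to $X$ a
copy of $\RR$, and put $\psi(y,t):=y-t$ for the new points $y$. The range condition then holds.
The properties $[Z_1],\dots,[Z_N]$ persist, because the backward step contributes at most
$2h<1$ to the slope of $\psi_s$, whereas each new observation contributes $-1$. On $S_N$, the
value $\vartheta_\psi(s)$ depends only on $s/|s|$. Applying Tietze's theorem face by face, in the
order of dimension, we extend it to a function of finitely supported probability vectors that is
continuous on every finite-dimensional face. This gives an estimator on all of $S$ that is
symmetric, asymptotically idempotent, satisfies the range condition and is strictly internal on
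$S_N$, but agrees with no generalized $\psi$-estimator on $S_n$.
\proofend
\end{Rem}

\section{Small sample spaces and small samples}\label{Sec_small}

We first show that four points are really needed for exponential growth in $n$.

\begin{Thm}
For all $n\in\NN$, we have $H(2,n)=n$ and $n^2/20\leq H(3,n)\leq4n^2$.
\end{Thm}

\begin{proof}
For the upper bounds, we verify the assumptions of Lemma \ref{Lem_glue}. Number the points of
$X$ so that $M(e_1)\leq\dots\leq M(e_m)$. Call the level $t_j$ \emph{mixed} if
$M(e_1)\leq t_j<M(e_m)$. At the other levels we take $F_j=\pm(1,\dots,1)$, and the instances of
\eqref{nested} involving them are trivial. So only the mixed levels matter.

\smallskip
\textit{Step 1 (two points).}
Let $M$ be internal on $S_n$. Then $M(ks)=M(s)$ whenever $ks\in S_n$. By the mediant property of
Farey sequences, a sample of size at least $2$ with coprime coordinates is the sum of its two
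neighbours, in the order of $s_2/|s|$, among the smaller samples with coprime coordinates.
Induction on the size now shows that $M(s)$ is a nondecreasing function of $s_2/|s|$. We can
therefore take $F_j=(-u_j,1)$ with increasing $u_j>0$. Hence $H(2,n)=n$.

\smallskip
\textit{Step 2 (three points: coordinates).}
Let $M$ be internal on $S_{4n^2}$. For $z=(u,v)\in(0,\infty)\times\RR$, put
\[
 F(z):=(-u,-uv,1)\quad\text{if }v\leq0,\qquad F(z):=(-u,-v,1)\quad\text{if }v\geq0.
\]
This is a homeomorphism onto the set of vectors with a negative first coordinate and with third
coordinate $1$. If $z\leq z'$ and $p\in\RR_+^3$, then
\begin{equation}\label{mono}
 F(z)\cdot p\leq0\ \Longrightarrow\ F(z')\cdot p\leq0,\qquad
 F(z)\cdot p<0\ \Longrightarrow\ F(z')\cdot p<0.
\end{equation}
Indeed, $F(z)\cdot p$ is nonincreasing in $v$. It is also nonincreasing in $u$ if $v\geq0$, or
if $v\leq0$ and $p_1+vp_2\geq0$, and the latter inequality follows from $F(z)\cdot p\leq0$.

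For a mixed level $t_j$, let $C_j$ be the set of those $z$ for which $F(z)$ separates $S_n$ at
level $t_j$. By Proposition \ref{Pro_level}, applied with $n^2$ in place of $n$, there is a
point $z_j\in C_j$ such that $F(z_j)$ separates even $S_{n^2}$ at this level. The set $C_j$ is
open, it is connected since $F(C_j)$ is convex, and it lies in $\{v<0\}$ or in $\{v>0\}$. By
\eqref{mono}, it is order-convex, that is, $z\leq z'\leq z''$ and $z,z''\in C_j$ imply
$z'\in C_j$. Further, no point of $C_{j-1}$ is greater than or equal to a point of $C_j$, as one
sees from a sample with value $t_j$. It remains to select a nondecreasing sequence of points,
one from each $C_j$.

\smallskip
\textit{Step 3 (three points: extreme values).}
Let $\alpha_i$ and $\beta_i$ be the infima of $u$ and $v$ on $C_i$. We claim that
\begin{equation}\label{above}
 u(z_j)>\alpha_i\quad\text{and}\quad v(z_j)>\beta_i\qquad\text{for }i\leq j.
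\end{equation}
The closure of the cone of vectors separating $S_n$ at level $t_i$ is a three-dimensional
polyhedral cone inside an orthant. It is generated by vectors $G=\pm r\times s$ with
$r,s\in S_n$. If $G_1G_2\leq0$, then
\[
 |G_1|+|G_2|=|G_1-G_2|=\big|s_3|r|-r_3|s|\big|\leq n^2,
\]
and the same holds for the other pairs of coordinates. The ratio of the absolute values of two
coordinates takes its extreme values on the cone, with $0$ and $\infty$ allowed, at generators.

Thus $\alpha_i=|G_1|/G_3$ for some generator $G$. The sample $c:=(G_3,0,|G_1|)$ belongs to
$S_{n^2}$, and $F(z)\cdot c<0$ if and only if $u>\alpha_i$. Since $C_i$ is open,
$u(z_i)>\alpha_i$. Hence $M(c)\leq t_i\leq t_j$, so $F(z_j)\cdot c<0$, that is,
$u(z_j)>\alpha_i$. The same argument applies to $\beta_i$. If $C_i\subset\{v>0\}$, then
$\beta_i=|G_2|/G_3$ for some generator $G$, and we use $c:=(0,G_3,|G_2|)$. If
$C_i\subset\{v<0\}$, then either $\beta_i=-\infty$, or $\beta_i=-G_2/|G_1|$ and we use
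$c:=(G_2,|G_1|,0)$. In both cases, $F(z)\cdot c<0$ if and only if $v>\beta_i$. This proves
\eqref{above}.

\smallskip
\textit{Step 4 (three points: selection).}
Let $R_j$ be the set of points of $C_j$ with $u>\max_{i\leq j}\alpha_i$ and
$v>\max_{i\leq j}\beta_i$. It is nonempty by \eqref{above}. We show that, for consecutive mixed
levels, every $z\in R_j$ is greater than or equal to some point of $R_{j-1}$. The required
sequence can then be chosen backwards.

There is a point $y\in R_{j-1}$ with $u(y)<u(z)$. Indeed, if $z_{j-1}$ is not such a point,
choose $u'$ strictly between $\max_{i<j}\alpha_i$ and $u(z)$. By connectedness, $C_{j-1}$
contains a point $(u',v')$. By order-convexity, $y:=(u',\max(v',v(z_{j-1})))$ lies in $C_{j-1}$,
and hence in $R_{j-1}$. In the same way, there is a point $y'\in R_{j-1}$ with $v(y')<v(z)$.

If $y\leq z$ or $y'\leq z$, we are done. Otherwise, $y$ and $y'$ lie in the two different open
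quadrants of points incomparable with $z$. The connected set $C_{j-1}$ then contains a point $w$
comparable with $z$, and $w\leq z$ by Step 2. If $u(w)\leq u(y)$, then $(u(y),v(z))$ lies
between $w$ and $y$, so it is a point of $R_{j-1}$ below $z$. If $v(w)\leq v(y')$, then
$(u(z),v(y'))$ is such a point. In the remaining case, $w$ itself belongs to $R_{j-1}$. Hence
$H(3,n)\leq4n^2$.

\smallskip
\textit{Step 5 (three points: lower bound).}
For $n\leq20$, use $H(3,n)\geq n$. For $n>20$, put $k:=\lfloor n/2\rfloor-2$ and $N:=k^2\geq n$.
We apply Lemma \ref{Lem_path} with $d=2$. The lines $ku+v=1$ and $u+(k+1)v=1$ meet at
\[
 (\alpha,\beta):=\Big(\frac k{k^2+k-1},\ \frac{k-1}{k^2+k-1}\Big),
\]
and $\alpha$ is a reduced fraction with denominator greater than $N$. Elimination of $v$ shows
that
\begin{align*}
 ku+v>1,\quad u+(k+1)v<1\qquad&\Longrightarrow\qquad u>\alpha,\\
 ku+v<2,\quad u+(k+1)v>k+2\qquad&\Longrightarrow\qquad u<\alpha.
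\end{align*}
The four inequalities on the left are sign conditions on $\ell_s$ for samples $s$ of size at
most $2k+4\leq n$. Choose $w_1$ in the first wedge close to $(\alpha,\beta)$, and $w_2$ in the
second wedge close to $(\alpha,\beta+1)$. The step from $w_1$ to $w_2$ then satisfies
\eqref{back}, but no points $\zeta_1\leq\zeta_2$ satisfy \eqref{signs}. Therefore
$H(3,n)>k^2\geq n^2/20$.
\end{proof}

\medskip
If $n$ is fixed and $m$ grows, then the transition takes place between $n=2$ and $n=3$. The
max--min construction in the next proof is modelled on Shapley's theorem \cite{Sha} that a matrix
has a saddle point if all its $2\times2$ submatrices have one.

\begin{Thm}
For all $m\geq2$, we have $H(m,2)\leq4$ and $H(m,3)\geq e^{(m-7)/16}$.
\end{Thm}

\begin{proof}
\textit{Step 1 (samples of size two).}
Let $M$ be internal on $S_4$, and define
\[
 M^*(s):=\max_{y\in\supp s}\ \min_{x\in\supp s}M(e_x+e_y),\qquad s\in S.
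\]
Internality gives $M^*=M$ on $S_2$. By Corollary \ref{Cor_finite}, it suffices to show that
$M^*$ is internal. A maximising $y$ for $r+s$ lies in $\supp r$ or in $\supp s$, so
$M^*(r+s)\leq\max(M^*(r),M^*(s))$.

Suppose that $M^*(r+s)<t:=\min(M^*(r),M^*(s))$, and let $y$ and $y'$ be maximisers for $r$ and
$s$, respectively. There are $x,x'\in\supp(r+s)$ with $M(e_{x'}+e_y)<t$ and $M(e_x+e_{y'})<t$.
By the choice of $y$ and $y'$, we must have $x'\in\supp s$ and $x\in\supp r$. Hence
$M(e_x+e_y)\geq t$ and $M(e_{x'}+e_{y'})\geq t$. The value of $M$ at $e_x+e_y+e_{x'}+e_{y'}$ is
thus both less than $t$ and at least $t$, a contradiction.

\smallskip
\textit{Step 2 (samples of size three).}
Let $J\in\NN$, $k:=2J+1$ and $N:=\lfloor e^{J/4}\rfloor$. We show that $H(4J+4,3)>N$. With
$J:=\lfloor m/4\rfloor-1$, this gives the assertion for $m\geq8$, and it is trivial for $m<8$.
We may assume that $N\geq3$. Let $X:=\{x_0,\dots,x_k,y_0,\dots,y_k\}$, and identify each point
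with its one-element sample. With $\lambda:=3/2$, put
\[
 F(y_i):=\lambda^i,\quad F(x_i):=-\lambda^{i+1/2},\qquad
 G(y_i):=5^i,\quad G(x_i):=-5^{i+J+1/2}.
\]
For $s\in S_N$, the inequality $F\cdot s\leq0$ implies $G\cdot s<0$. This is clear if $s$
contains no $y_i$. Otherwise, $s$ contains points of both kinds. Let $i$ and $l$ be the largest
indices such that $y_i$ and $x_l$ occur in it. Then $\lambda^i\leq N\lambda^{l+1/2}$, so
\[
 i-l-\frac12+\frac{\log N}{\log5}
 \leq\Big(\frac1{\log\lambda}+\frac1{\log5}\Big)\log N<J,
\]
and therefore $G\cdot s\leq N5^i-5^{l+J+1/2}<0$.

We can thus define $M$ on $S_N$ by $M(s):=1$ if $F\cdot s\leq0$, $M(s):=3$ if $G\cdot s>0$, and
$M(s):=2$ otherwise. The sets $\{M\leq1\}=\{F\cdot s\leq0\}$ and $\{M\leq2\}=\{G\cdot s\leq0\}$,
as well as their complements, are closed under addition within $S_N$. Hence $M$ is internal.

Suppose that $M=\vartheta_\varphi$ on $S_3$ for some $\varphi\in\Psi[T](X,\RR)$. At $t=3/2$, put
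$A_i:=-\varphi(x_i,t)$ and $B_i:=\varphi(y_i,t)$. As $1<\lambda^{1/2}$ and $\lambda^{3/2}<2$,
the samples $y_i+x_i$ and $2y_i+x_{i+1}$ give $B_i<A_i$ and $A_{i+1}<2B_i$. Hence
$B_k<2^kA_0$. At $t=5/2$, define $A_i'$ and $B_i'$ in the same way. As $2<\sqrt5$, the samples
$y_{i+J+1}+2x_i$ and $2y_{i+J}+x_i$ give
\[
 B'_{i+J+1}>2A_i',\qquad A_i'>2B'_{i+J},\qquad0\leq i\leq J.
\]
Hence $B_k'>2\cdot4^JA_0'=2^kA_0'$. The sample $s:=y_k+2^kx_0$ therefore satisfies
$\varphi_s(3/2)<0<\varphi_s(5/2)$, which contradicts $\varphi\in\Psi[T](X,\RR)$.
\end{proof}

\begin{Rem}
(1). If $X$ is infinite, then it can be mapped onto a finite set of any cardinality, and the last
example can be pulled back. So on an infinite sample space, internality up to a fixed sample size
never guarantees a representation on the samples of size at most three.

(2). Two gaps remain. We do not know whether the factor $\log n$ can be removed from Theorem
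\ref{Thm_upper} for $m\geq4$. For $n=3$, our bounds only place $\log H(m,3)$ between the orders
$m$ and $m^4$.
\proofend
\end{Rem}

\end{document}
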